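# Anchors and Lipschitz Hints: Empirical Risk Minimization in One Pass, Without Smoothness or Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a one-pass algorithm for stochastic convex optimization in $\mathbb R^d$ that is told nothing about the losses and needs neither smoothness nor strong convexity. It makes $(1+o(1))T$ subgradient calls on $T$ samples. For $G$-Lipschitz losses on any convex body of diameter $D$, its excess risk is at most $(1+o(1))\mathcal N_T+\tilde O(dGD/T)$, where $\mathcal N_T$ measures only the gradient noise at the optimum. One algorithm therefore attains the minimax rate for every set of possible gradients, up to a universal constant and the additive penalty. The penalty in the bound is optimal up to logarithms. The guarantee also localizes: the output is an approximate empirical risk minimizer, and it is asymptotically efficient on unconstrained regular problems. The main new ingredient is a form of variance reduction that works for nonsmooth losses.

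## 1 Stochastic Convex Optimization Without Prior Knowledge

A principal use of online learning is to minimize an expected loss in one pass over the data. Let $W\subset\mathbb R^d$ be compact and convex with nonempty interior. Fix any norm $\|\cdot\|$, with dual $\|\cdot\|_\star$, and let $D$ be the diameter of $W$. The losses $\ell,\ell_1,\dots,\ell_T$ are i.i.d., and are convex and $G$-Lipschitz on an open convex set containing $W$. In round $t$ the algorithm may ask for subgradients $\nabla\ell_t(w)$, which come from a fixed measurable selection. It never sees $\ell_t$ again.

Write $\mathcal L=\mathbb E\ell$ and $\nabla\mathcal L(w)=\mathbb E\nabla\ell(w)$, and let $w_\star$ minimize $\mathcal L$ on $W$. The output $\hat w$ is judged by its excess risk
$$\Delta(\hat w)=\mathcal L(\hat w)-\mathcal L(w_\star).$$

For finite convex functions $\partial\mathcal L(w_\star)=\mathbb E\,\partial\ell(w_\star)$ [20]. So we can fix a measurable $\xi\in\partial\ell(w_\star)$ whose mean $\mu$ satisfies $\langle\mu,w-w_\star\rangle\ge0$ on $W$. We call $\xi-\mu$ the *noise at the optimum*. The algorithm cannot observe it.

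Let $\zeta$ be the sample mean of this noise. Empirical risk minimization (ERM) behaves like the minimizer of the *tilted objective* $\mathcal L(w)+\langle\zeta,w\rangle$, whose expected excess risk is at most
$$\mathcal N_T=\mathbb E\sup_{w\in W}\Big|\Big\langle\frac1T\sum_{t=1}^T(\xi_t-\mu),\,w-w_\star\Big\rangle\Big|.\tag{1}$$
Our goal is to reach (1), and its local refinements, in one pass and with no information about the losses.

This asks for more than adapting to $G$. The quantity (1) depends on the shape of the noise relative to $W$, and it ignores gradients away from $w_\star$. For example, let $\ell(w)=|\langle x,w\rangle-y|$ with $\|x\|_2=1$, where $y=\langle x,w_\star\rangle$ except that symmetric noise is added with probability $\beta$. In the Euclidean norm $\mathcal N_T\le D\sqrt{\beta/T}$, although every gradient at a nonzero residual has norm one.

### 1.1 Earlier Progress and Its Limits

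Cutkosky [1] used hints and artificial constraints to show that unknown $G$ and $\|w_\star\|$ need only cost a polynomial additive penalty in the regret. Later work refined the penalty [2, 3, 4], and lower bounds are known in the stochastic case [5]. The leading term of these guarantees is at least of order $\|w_\star\|\sqrt{\sum_t\|g_t\|_\star^2}$. It involves the gradients $g_t$ at the iterates, measured in a norm chosen beforehand.

Adapting to the shape of the gradients is harder. If their set is known, some mirror descent method has near-optimal regret [6], but the general construction of its regularizer takes time exponential in $d$ [7]. ZigZag [8] attains the Rademacher complexity of the observed gradients times a constant that depends on the norm. MetaGrad [9] has a factor $\sqrt d$ in its leading term.

Carmon, Livni and Yehudayoff [10] bounded the excess risk of ERM by a linear complexity term plus $\tilde O(d/T)$, for normalized losses. Solving ERM, however, means revisiting the samples. Among one-pass methods, stochastic approximation can match ERM asymptotically under second-order regularity conditions [11, 12, 13]. Variance reduction [14] gives finite-sample results of this kind for smooth, strongly convex problems [15, 16], and has been combined with online learning for smooth losses [17].

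We remove smoothness, strong convexity and tuning together. To our knowledge, this is the first method that attains (1) for general convex Lipschitz losses, up to a lower-order term, with a bounded number of gradient calls per sample. As in [1], the price is additive: after multiplying by $T$, it depends on $T$ only through logarithms.

## 2 Overview of Results and Techniques

Our algorithm, ANCHORED, runs in $K$ epochs. Epoch $k$ consists of a *batch* of $n_k$ samples, each queried once, followed by $m$ samples that are each queried twice. We require $2Km\le T$ and set
$$n_1=\dots=n_{K-1}=m,\qquad n_K=T-(2K-1)m.$$
There is also an accuracy parameter $\alpha\in(0,1]$. The default values depend only on $T$, which we then assume is at least $K^2$:
$$K=\lceil4\log_2T\rceil,\qquad m=\lfloor T/K^2\rfloor,\qquad\alpha=K^{-4}.\tag{2}$$
With these values the last batch contains all but a vanishing fraction of the data.

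Let $\zeta_k$ be the average of $\xi_t-\mu$ over batch $k$. For a failure probability $\delta$, used only in the analysis, put
$$\gamma=\frac{\alpha}{11000},\qquad\Lambda=5d\ln(3T)+\ln\frac1\delta,\qquad\kappa=\frac{20G\Lambda}{\gamma^2m},\qquad\theta=\gamma\kappa.$$
Under (2), $\kappa=\tilde O(dG/T)$. The local scale of the statistical error is the random variable
$$\Omega=\sup_{w\in W}\Big\{4\max_k|\langle\zeta_k,w-w_\star\rangle|+\kappa\|w-w_\star\|-\Delta(w)\Big\}+2^{-K}(G+\kappa)D.\tag{3}$$

Theorem 6 shows that, with probability $1-\delta$,
$$\mathcal L(\hat w)+\langle\zeta_K,\hat w\rangle\le\min_{w\in W}\big\{\mathcal L(w)+\langle\zeta_K,w\rangle\big\}+\alpha\Omega.\tag{4}$$
It also shows that $\hat w$ minimizes the empirical risk of the last batch to within $\alpha\Omega$. Dropping $-\Delta(w)$ from (3) leads to
$$\mathbb E\Delta(\hat w)\le(1+o(1))\,\mathcal N_T+\tilde O\!\left(\frac{dGD}{T}\right).$$
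The norm $\|\cdot\|$ affects only the second term. Keeping $-\Delta(w)$ gives faster rates whenever $\mathcal L$ grows away from $w_\star$.

### 2.1 Outline of the Proof

Variance reduction subtracts the gradient of the same sample at an *anchor* point. For nonsmooth losses, an anchor close to $w_\star$ may still have very different gradients. We therefore use a distribution of anchor points, and obtain it from the iterates of an online learner.

1. We build a learner whose weighted regret is a small fraction of the total absolute instantaneous regret. It needs no bound on the gradients (Section 3).
2. We show that a distribution with low regret against every comparator is a good anchor. Nonnegativity takes the place of smoothness (Section 4).
3. We show that running the learner with a good anchor produces an anchor with half the error. Repeating this gives the theorem (Section 5).

## 3 Step 1: Weighted Regret Without a Lipschitz Bound

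This section is deterministic. Fix a center $c\in W$ and the radii $\mathcal R=\{2^{-j}D:0\le j\le K\}$. For iterates $w_t$ and vectors $g_t$, define
$$W_\rho=\{u\in W:\|u-c\|\le\rho\},\qquad s_t=\|w_t-c\|,\qquad\lambda_t^\rho=\frac1{\rho+s_t},\qquad X_t(u)=\langle g_t,w_t-u\rangle.$$

In [1], a wrong hint about the size of $g_t$ costs an amount proportional to the size of $w_t$. Our weights remove that dependence, because
$$\lambda_t^\rho|X_t(u)|\le\|g_t\|_\star\quad\text{for }u\in W_\rho.\tag{5}$$
We can thus use all the artificial constraints $W_\rho$ at once. We aggregate them using the surrogate losses of MetaGrad [9], with restarts in the spirit of [19].

The subroutine is EWOO [18]. On a compact convex subset of $\mathbb R^d$, it has regret at most $a^{-1}d(1+\ln(m+1))$ on any $m$ losses that are $a$-exp-concave.

> **Algorithm 1: Weighted learner**
>
> Set the hint $h=0$. For each $\rho\in\mathcal R$, set $P^\rho=1$ and start EWOO on $W_\rho$. For $t=1,\dots,m$:
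>
> 1. Get $x^\rho$ from each copy of EWOO. Play a point $w_t\in W$ with $\sum_\rho P^\rho\lambda_t^\rho(w_t-x^\rho)=0$, and receive $g_t$.
> 2. If $\|g_t\|_\star>h$, set $h=2\|g_t\|_\star$, reset every $P^\rho$ to $1$, and restart every copy.
> 3. Otherwise, if $g_t\ne0$, let $y^\rho(u)=\gamma\lambda_t^\rho X_t(u)/h$. Multiply $P^\rho$ by $\exp(y^\rho(x^\rho)-y^\rho(x^\rho)^2)$, and give copy $\rho$ the loss $y^\rho(u)^2-y^\rho(u)$.

The point in step 1 exists. Let $w(s)$ be the average of the $x^\rho$ with weights proportional to $P^\rho/(\rho+s)$. The continuous function $\|w(s)-c\|-s$ is nonnegative at $0$ and nonpositive at $D$. We take $w_t=w(s)$ at its smallest root.

**Theorem 1.** *If $\|g_t\|_\star\le H$ for all $t$, then for every $\rho\in\mathcal R$ and $u\in W_\rho$,*
$$\sum_{t=1}^m\lambda_t^\rho\big(X_t(u)-\gamma|X_t(u)|\big)\le\frac{5H\Lambda}{\gamma}.$$

*Proof.* Consider the rounds in which step 3 is run with a given hint $h>0$. By (5), $|y^\rho|\le\gamma\le1/2$ on $W_\rho$. We have $e^{y-y^2}\le1+y$ for $y\ge-1/2$, and step 1 gives $\sum_\rho P^\rho y^\rho(x^\rho)=0$. So $\sum_\rho P^\rho$ never increases, and $P^\rho\le K+1$.

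The function $y^2-y$ is $\frac12$-exp-concave on $[-\frac12,\frac12]$. Summing over these rounds therefore gives
$$\sum\big(y^\rho(u)-y^\rho(u)^2\big)\le\ln(K+1)+2d(1+\ln(m+1))\le\Lambda.$$
Since $y^2\le\gamma|y|$, these rounds contribute at most $h\Lambda/\gamma$ to the sum in the theorem.

Successive positive hints more than double and never exceed $2H$, so they sum to at most $4H$. By (5), a round that raises the hint to $h$ contributes at most $h/2$. The total is at most $4H\Lambda/\gamma+2H\le5H\Lambda/\gamma$. ∎

## 4 Step 2: Without Smoothness, Variance is Small if the Anchor Has Low Regret

An *anchor* is a finitely supported distribution $\nu$ on $W$. Each epoch turns one anchor into another.

> **Algorithm 2: One epoch, with anchor $\nu$ and batch size $n$**
>
> 1. For each of $n$ fresh samples, draw $a_i\sim\nu$ independently. Let $\bar g$ be the average of the vectors $\nabla\ell_i(a_i)$.
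> 2. Run Algorithm 1 for $m$ rounds with center $c=\mathbb E_{a\sim\nu}a$. In round $t$, take a fresh sample $\ell_t$, draw $a_t\sim\nu$, and supply
> $$g_t=\nabla\ell_t(w_t)-\nabla\ell_t(a_t)+\bar g.\tag{6}$$
> 3. Let $\hat\rho$ be the smallest radius in $\mathcal R$ such that $s_t\le\hat\rho$ in at least half of the rounds. Return the empirical distribution $\nu'$ of the iterates with $s_t\le\hat\rho$.

For the analysis, we remove the noise at the optimum from each loss:
$$f(w)=\ell(w)-\ell(w_\star)-\langle\xi-\mu,w-w_\star\rangle,\qquad\nabla f(w)=\nabla\ell(w)-\xi+\mu.$$
The function $f$ is convex and $3G$-Lipschitz, and $\mathbb Ef=\Delta$. It is nonnegative on $W$, because $\xi\in\partial\ell(w_\star)$ and $\langle\mu,w-w_\star\rangle\ge0$. This nonnegativity is also the basis of the analysis of ERM in [10]. We use it to control gradients.

Define
$$p(w,u)=\langle\nabla\mathcal L(w),w-u\rangle+\Delta(u).$$

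**Lemma 2.** *For all $w,u\in W$, we have $p(w,u)\ge\Delta(w)$ and*
$$\mathbb E|\langle\nabla f(w),w-u\rangle|\le p(w,u)+\Delta(u).$$

*Proof.* By convexity, $\langle\nabla f(w),w-u\rangle+f(u)\ge f(w)\ge0$. The left side has mean $p(w,u)$, which gives the first claim. It also shows that $\langle\nabla f(w),w-u\rangle$ is a difference of two nonnegative variables, with means $p(w,u)$ and $\Delta(u)$. ∎

Call an anchor **$\epsilon$-good** if
$$\mathbb E_{a\sim\nu}\,p(a,u)\le16(\Delta(u)+\epsilon)\quad\text{for all }u\in W.$$
This is a weak form of low linearized regret. Let $Q(v)=\mathbb E|\langle\nabla f(a),v\rangle|$, where $a\sim\nu$ is independent of $f$. For an $\epsilon$-good anchor with mean $c$,
$$\Delta(c)\le16\epsilon,\qquad Q(u-w_\star)\le32(\Delta(u)+\epsilon)\quad\text{for all }u\in W.\tag{7}$$
The first bound follows from $\Delta(c)\le\mathbb E\Delta(a)\le\mathbb Ep(a,w_\star)$. For the second, write $u-w_\star=(a-w_\star)-(a-u)$ and apply Lemma 2 twice. Inequality (7) is our replacement for smoothness.

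Within an epoch, write $\zeta$ for its batch noise $\zeta_k$, and decompose
$$\bar g=\mathbb E\nabla f(a)+\eta+\zeta.\tag{8}$$
Here $\eta$ is the batch average of $\nabla f_i(a_i)$ minus its mean given $\nu$. Let $\mathbb E_t$ denote expectation given everything before round $t$ of step 2. Let $\bar f$ be the average of the $f_i$ over the last batch.

**Lemma 3.** *With probability at least $1-\delta$, statements (a) and (b) hold in all $K$ epochs, and (c) holds.*

*(a) $|\langle\eta,v\rangle|\le\gamma Q(v)+\theta\|v\|$ for all $v\in\mathbb R^d$.*

*(b) $\sum_{t=1}^m\lambda_t^\rho\big(\mathbb E_tX_t(u)-3\gamma\,\mathbb E_t|X_t(u)|\big)\le\theta m$ for all $\rho\in\mathcal R$ and $u\in W_\rho$.*

*(c) $|\bar f(u)-\Delta(u)|\le\gamma\Delta(u)+\theta\max(\|u-w_\star\|,2^{-K}D)$ for all $u\in W$.*

The proof, in Appendix A, combines Theorem 1 with a standard concentration bound. From here on we argue deterministically on this event, so it does not matter that $\Omega$ depends on later batches.

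The supremum in (3) is nonnegative, as $w=w_\star$ shows. So for all $w\in W$ and all $k$,
$$|\langle\zeta_k,w-w_\star\rangle|\le\frac{\Delta(w)+\Omega}4,\qquad\theta\|w-w_\star\|\le\gamma(\Delta(w)+\Omega),\qquad\theta\,2^{-K}D\le\gamma\Omega.\tag{9}$$

The next lemma compares (6) with the exact gradient of the tilted objective. Put
$$q(w,u)=\langle\nabla\mathcal L(w)+\zeta,w-u\rangle,\qquad M(w,u)=p(w,u)+\Delta(u)+2\epsilon.$$

**Lemma 4.** *Suppose $\nu$ is $\epsilon$-good with $\epsilon\ge2\Omega$. Fix $w,u\in W$, and let $X=\langle\nabla\ell(w)-\nabla\ell(a)+\bar g,w-u\rangle$. Then, taking expectations over a fresh $\ell$ and $a\sim\nu$,*
$$\mathbb EX-3\gamma\,\mathbb E|X|\ge q(w,u)-231\gamma M(w,u).$$

*Proof.* Put $v=w-u$. By Lemma 2, $M\ge\Delta(w)+\Delta(u)+2\epsilon$. The triangle inequality, (7) and (9) then give
$$Q(v)\le32M,\qquad\theta\|v\|\le\gamma M,\qquad|\langle\zeta,v\rangle|\le M/4.\tag{10}$$
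Lemma 3(a) gives $|\langle\eta,v\rangle|\le33\gamma M$.

The noise $\xi$ cancels between the two gradients of $\ell$. By (8),
$$X=\langle\nabla f(w)-\nabla f(a)+\mathbb E\nabla f(a)+\eta+\zeta,\ v\rangle.$$
Hence $\mathbb EX=q+\langle\eta,v\rangle\ge q-33\gamma M$. Using Lemma 2 once more,
$$\mathbb E|X|\le M+2Q(v)+33\gamma M+M/4\le66M.$$
The claim follows from $33+3\cdot66=231$. ∎

## 5 Step 3: Each Epoch Improves the Anchor

**Lemma 5.** *Suppose an epoch starts with an $\epsilon$-good anchor, where $\epsilon\ge2\Omega$. Then its output $\nu'$ is $\epsilon/2$-good. Moreover, the mean $c'$ of $\nu'$ satisfies*
$$\mathcal L(c')+\langle\zeta,c'\rangle\le\min_{w\in W}\{\mathcal L(w)+\langle\zeta,w\rangle\}+5130\gamma\epsilon.$$

*Proof.* Write $\mathbb E_\rho$ for the average over $t\le m$ with weights proportional to $\lambda_t^\rho$. Unless stated otherwise, $p$, $q$ and $M$ are evaluated at $(w_t,u)$.

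*A bound at each radius.* By (7) and (9),
$$\theta s_t\le\gamma\big(\Delta(w_t)+\Delta(c)+2\Omega\big)\le\gamma(\Delta(w_t)+17\epsilon)\le9\gamma M.\tag{11}$$
Also $m=\sum_t\lambda_t^\rho(\rho+s_t)$. Combining this identity with Lemma 3(b), Lemma 4 and (11) gives
$$\mathbb E_\rho[q-240\gamma M]\le\theta\rho\quad\text{for }u\in W_\rho.\tag{12}$$

Next, (9) and Lemma 2 give
$$q=p-\Delta(u)+\langle\zeta,w_t-u\rangle\ge p-\Delta(u)-\tfrac14(p+\Delta(u)+\epsilon).$$
Since $240\gamma\le1/8$, it follows that
$$q-240\gamma M\ge\tfrac12\big(p-3\Delta(u)-\epsilon\big).\tag{13}$$
Therefore
$$\mathbb E_\rho\,p\le3\Delta(u)+\epsilon+2\theta\rho\quad\text{for }u\in W_\rho.\tag{14}$$

*The median radius is small.* We claim that $\theta\hat\rho\le225\gamma\epsilon$. If $\hat\rho$ is the smallest radius in $\mathcal R$, this follows from (9). Otherwise put $\rho=\hat\rho/2$.

If $w_\star\notin W_\rho$, then $\theta\rho\le\theta\|c-w_\star\|\le17\gamma\epsilon$, and the claim holds.

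Suppose instead that $w_\star\in W_\rho$. More than half of the rounds have $s_t>\rho$, so $\sum_t\lambda_t^\rho s_t\ge m/4$. Since $\sum_t\lambda_t^\rho\le m/\rho$, we get $\mathbb E_\rho s_t\ge\rho/4$. Now (11) and (14) with $u=w_\star$ give
$$\theta\rho/4\le9\gamma(3\epsilon+2\theta\rho).$$
As $\gamma\le1/11000$, this implies $\theta\rho\le110\gamma\epsilon$ and proves the claim.

*The new anchor is good.* Fix any $u\in W$. Let $\rho$ be the smallest radius in $\mathcal R$ that is at least $\max(\hat\rho,\|u-c\|)$. Then $\rho\le\max(\hat\rho,2\|u-c\|)$. As in (11), $\theta\|u-c\|\le\gamma(\Delta(u)+17\epsilon)$. Hence
$$\theta\rho\le225\gamma(\Delta(u)+\epsilon)\le\tfrac14(\Delta(u)+\epsilon).\tag{15}$$

A round with $s_t\le\hat\rho$ has weight at least $1/(2m)$ under $\mathbb E_\rho$, and weight at most $2/m$ under $\nu'$. Thus $\mathbb E_{\nu'}\le4\mathbb E_\rho$ on nonnegative quantities. By (14) and (15),
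$$\mathbb E_{\nu'}p\le4\,\mathbb E_\rho\,p\le4(3.5\Delta(u)+1.5\epsilon)\le16(\Delta(u)+\epsilon/2).$$

*The tilted objective.* Now let $u$ minimize $\mathcal L+\langle\zeta,\cdot\rangle$ on $W$, and choose $\rho$ as above. Comparing $u$ with $w_\star$ and using (9) gives $\Delta(u)\le(\Delta(u)+\Omega)/4$. So $\Delta(u)\le\epsilon/6$, and
$$\mathbb E_\rho M\le4.5\Delta(u)+3.5\epsilon\le4.25\epsilon.$$
By convexity, $q(w_t,u)$ bounds the suboptimality of $w_t$ in the tilted objective. In particular it is nonnegative. By Jensen's inequality, (12) and (15), the suboptimality of $c'$ is at most
$$4\,\mathbb E_\rho q\le4\big(240\cdot4.25+225\cdot\tfrac76\big)\gamma\epsilon=5130\gamma\epsilon.\qquad∎$$

### 5.1 The Final Algorithm

> **Algorithm 3: ANCHORED**
>
> 1. Let $\nu_1$ be a point mass anywhere in $W$.
> 2. For $k=1,\dots,K$, run Algorithm 2 with anchor $\nu_k$ and batch size $n_k$ to obtain $\nu_{k+1}$.
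> 3. Return the mean $\hat w$ of $\nu_{K+1}$.

**Theorem 6.** *ANCHORED makes one pass over the samples and $T+Km$ subgradient calls. Let $\hat{\mathcal L}$ be the average of the losses in the last batch. With probability at least $1-\delta$,*
$$\mathcal L(\hat w)+\langle\zeta_K,\hat w\rangle\le\min_{w\in W}\{\mathcal L(w)+\langle\zeta_K,w\rangle\}+\alpha\Omega$$
*and*
$$\hat{\mathcal L}(\hat w)\le\min_{w\in W}\hat{\mathcal L}(w)+\alpha\Omega.$$

*Proof.* Work on the event of Lemma 3. We have $p(a,u)\le GD+\Delta(u)$ and $GD\le2^K\Omega$, so $\nu_1$ is $2^K\Omega$-good. By Lemma 5 and induction, $\nu_k$ is $2^{K+1-k}\Omega$-good. Applying Lemma 5 to the last epoch, with $\epsilon=2\Omega$, proves the first inequality with error $10260\gamma\Omega$. Also $\Delta(\hat w)\le16\Omega$ by (7).

For the second inequality, note that
$$\hat{\mathcal L}(w)-\hat{\mathcal L}(w_\star)=\bar f(w)+\langle\zeta_K,w-w_\star\rangle.$$
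Lemma 3(c) and (9) give $|\bar f(w)-\Delta(w)|\le2\gamma(\Delta(w)+\Omega)$ on $W$.

If $u$ minimizes $\hat{\mathcal L}$, comparison with $w_\star$ gives $\Delta(u)\le(2\gamma+\frac14)(\Delta(u)+\Omega)$, so $\Delta(u)\le\Omega$. Passing from the tilted objective to $\hat{\mathcal L}$ at the two points $\hat w$ and $u$ therefore costs at most $2\gamma(17\Omega+2\Omega)$. The total error is below $11000\gamma\Omega=\alpha\Omega$. ∎

For the first consequence, let $\mathcal G$ be a bounded symmetric set of gradients. With independent uniform signs $\sigma_t$, define
$$\mathfrak R_T(W,\mathcal G)=\sup_{x_1,\dots,x_T\in\mathcal G}\mathbb E\sup_{w\in W}\Big\langle\sum_{t=1}^T\sigma_tx_t,w\Big\rangle.$$

**Corollary 7 (every geometry at once).** *With the parameters (2), and with absolute implied constants,*
$$\mathbb E\Delta(\hat w)\le\Big(1+O\Big(\frac1{\log T}\Big)\Big)\mathcal N_T+O\Big(\frac{dGD\log^7T}{T}\Big).$$
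*Moreover, $\mathcal N_T\le4\mathfrak R_T(W,\mathcal G)/T$ for every $\mathcal G$ that contains $\xi$ almost surely.*

*Proof.* Let $\phi(z)=\sup_{w\in W}|\langle z,w-w_\star\rangle|$. Take $\delta=1/T$, and use $\Delta\le GD$ on the failure event. Theorem 6 and (3) give
$$\mathbb E\Delta(\hat w)\le\mathbb E\phi(\zeta_K)+4\alpha\sum_k\mathbb E\phi(\zeta_k)+2\alpha\kappa D+2GD/T.$$
Adding independent centered terms to a sum can only increase its expected seminorm. Hence $\mathbb E\phi(\zeta_k)\le(T/n_k)\mathcal N_T$.

Under (2) we have $n_K\ge(1-2/K)T$ and $m\ge T/(2K^2)$. The first two terms are thus at most $\big((1-2/K)^{-1}+8/K\big)\mathcal N_T$. Also $\alpha\kappa=O(G\Lambda K^6/T)$, which proves the bound.

For the last claim, note that
$$\phi(z)\le\sup_{w\in W}\langle z,w\rangle+\sup_{w\in W}\langle-z,w\rangle,$$
and apply symmetrization [23] to each term. ∎

Appendix C shows that an algorithm that is told $\mathcal G$ still has worst-case excess risk at least $\mathfrak R_T(W,\mathcal G)/(10T)$. It also shows that a penalty of order $dGD/T$ is unavoidable even when $\mathcal N_T=0$.

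For the second consequence, we remove the domain by an artificial constraint, as in [1].

**Corollary 8 (unconstrained problems).** *Fix a distribution of convex $G$-Lipschitz losses on $\mathbb R^d$. Suppose that $\Delta(w)\ge b\|w-w_\star\|^r$ near a minimizer $w_\star$, for some unknown $b>0$ and $r\ge2$. Run ANCHORED with (2) on the ball of radius $T$ about the origin. Then, as $T\to\infty$,*
$$\Delta(\hat w)=O_P\big(T^{-r/(2r-2)}\big).$$
*The suboptimality of $\hat w$ on that ball, for both the tilted objective and $\hat{\mathcal L}$, is $o_P(T^{-r/(2r-2)})$.*

*If $\Delta(w_\star+v)=\frac12v^\top Hv+o(\|v\|^2)$ with $H\succ0$, then*
$$\sqrt T(\hat w-w_\star)\ \Rightarrow\ N\big(0,\ H^{-1}\operatorname{Cov}(\xi)H^{-1}\big).$$

This limit is the limit distribution of ERM [24].

*Proof.* For large $T$ the ball contains $w_\star$ in its interior, so $\mu=0$. Take $\delta=1/T$, and put $s=4\max_k\|\zeta_k\|_\star+\kappa$. Since $\mathbb E\|\zeta_k\|_\star^2=O(1/n_k)$, we have $s=O_P(\sqrt{K^3/T})$.

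By convexity there is $r_0>0$ such that, for all $v$,
$$\Delta(w_\star+v)\ge b\|v\|\min(\|v\|,r_0)^{r-1}.$$
Put $r'=r/(r-1)\le2$. For all sufficiently small $x>0$, it follows that
$$\sup_v\{x\|v\|-\Delta(w_\star+v)\}\le b^{-1/(r-1)}x^{r'}.\tag{16}$$
The last term of (3) is $O(T^{-3})$. Hence
$$\alpha\Omega=O_P\big(K^{-4+3r'/2}\,T^{-r'/2}\big)=o_P(T^{-r'/2}),$$
which proves the claim about suboptimality.

Doubling (4) gives
$$\Delta(\hat w)\le2\|\zeta_K\|_\star\|\hat w-w_\star\|-\Delta(\hat w)+2\alpha\Omega.$$
So (16) yields $\Delta(\hat w)=O_P(T^{-r'/2})$.

In the last case $r=2$, so $\hat v=\hat w-w_\star=O_P(T^{-1/2})$. Compare $\hat w$ with $w_\star-H^{-1}\zeta_K$ in (4), and expand both sides. This gives
$$(\hat v+H^{-1}\zeta_K)^\top H(\hat v+H^{-1}\zeta_K)=o_P(1/T).$$
The central limit theorem and $n_K/T\to1$ finish the proof. ∎

## 6 Discussion of Parameters

None of the parameters needs to be matched to the data.

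1. $K$ sets the numerical precision. The diameter enters Theorem 6 only through $2^{-K}D$, which is why a very loose artificial constraint suffices.
2. $m$ sets how many samples need a second gradient. Under (2), their fraction is at most $1/K$.
3. $\alpha$ trades the leading constant against the penalty. We have not optimized constants or logarithmic powers.
4. The norm affects only the penalty. For the norm with unit ball $W-W$, the product $GD$ is a bound on the range of the linearized losses over $W$.

We count gradient calls and treat the integrals in EWOO as exact. For the Euclidean norm, Online Newton Step [18] can replace EWOO, changing only the constant in $\Lambda$. An anchor stores up to $m$ points. Appendix B reduces the memory to $\tilde O(d^2)$ numbers, at the cost of $d^2$ in place of $d$ in the penalty.

## 7 Conclusion and Open Problems

For i.i.d. convex Lipschitz losses, one pass of subgradients matches the behavior of ERM up to a lower-order penalty. The algorithm needs no knowledge of the size or shape of the gradients, or of the growth of the objective.

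Three questions remain. First, can the second gradient call be avoided while keeping a penalty nearly linear in $d$? Second, our unconstrained guarantee assumes that $\mathcal L$ grows around its minimizer, and dimension-free bounds such as that of [1] can be better when $d$ is large. It would be useful to obtain both kinds of guarantee from one algorithm. Third, our use of anchors relies on independent samples, and we do not know how much dependence it can tolerate.

## Appendix A: Proof of Lemma 3

**Lemma 9.** *Let $U$ be a fixed subset of a ball of radius $\rho$, and let $n\le T$. Let $Y_1,\dots,Y_n$ be adapted random functions on $U$, each bounded in absolute value by $B$ and $(B/\rho)$-Lipschitz. With probability at least $1-\delta/(3T)^2$, for all $u\in U$,*
$$\sum_{t=1}^n\big(\mathbb E_tY_t(u)-Y_t(u)-\gamma\,\mathbb E_t|Y_t(u)|\big)\le\frac{B\Lambda}\gamma.$$

*Proof.* Fix $u$. Since $e^x\le1+x+x^2$ for $|x|\le1$, and $Y_t^2\le B|Y_t|$,
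$$\mathbb E_te^{-\gamma Y_t/B}\le\exp\big(-\gamma\mathbb E_tY_t/B+\gamma^2\mathbb E_t|Y_t|/B\big).$$
So the exponential of $\gamma/B$ times the sum in the lemma has mean at most one.

Apply Markov's inequality at each point of a $(\rho/T)$-net of $U$, which can be chosen with at most $(3T)^d$ points. Moving to the nearest net point changes the sum by at most $3B$. With the stated probability, the sum is therefore everywhere at most
$$\frac B\gamma\Big((d+2)\ln(3T)+\ln\frac1\delta+3\Big)\le\frac{B\Lambda}\gamma.\qquad∎$$

We apply Lemma 9 conditionally on the history before the relevant samples are drawn.

For (a), take $Y_i(v)=\langle\nabla f_i(a_i),v\rangle$ on the unit ball, with $B=3G$. Divide by $n_k\ge m$, then use symmetry and homogeneity in $v$.

For (b), note that $\|g_t\|_\star\le3G$. Take $Y_t(u)=\lambda_t^\rho(X_t(u)-\gamma|X_t(u)|)$ on $W_\rho$, with $B=4G$. Theorem 1 gives $\sum_tY_t\le15G\Lambda/\gamma$. Also
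$$\mathbb E_tY_t-\gamma\mathbb E_t|Y_t|\ge\lambda_t^\rho\big(\mathbb E_tX_t-3\gamma\mathbb E_t|X_t|\big).$$
So the sum in (b) is at most $19G\Lambda/\gamma\le\theta m$.

For (c), for each $\rho\in\mathcal R$ take $Y_i=\pm f_i$ on $\{u\in W:\|u-w_\star\|\le\rho\}$, with $B=3G\rho$. Given $u$, use the smallest such set that contains it. Its radius is at most $2\max(\|u-w_\star\|,2^{-K}D)$.

We have used Lemma 9 at most $K(K+2)+2(K+1)\le(3T)^2$ times. A union bound completes the proof. ∎

## Appendix B: A Variant With Small Memory and No Norm

Here Algorithm 1 is replaced by a cutting-plane method, and the anchor is an accuracy certificate in the sense of [21]. Put
$$\tau=\gamma2^{-K}/3,\qquad N=2d\lceil\log_2(1/\tau)\rceil,\qquad m_0=\lfloor m/N\rfloor,$$
and assume $m_0\ge1$. Replace steps 2 and 3 of Algorithm 2 by the following.

> Start with $C_1=W$. For $i=1,\dots,N$, let $w_i$ be the centroid of $C_i$. Let $\hat g_i$ be the average of $m_0$ fresh copies of (6) at $w_i$, and set
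> $$C_{i+1}=\{u\in C_i:\langle\hat g_i,w_i-u\rangle\ge0\}.$$
> Return the distribution $\nu'$ on the $N$ queries that minimizes $\max_{u\in W}\mathbb E_{\nu'}\langle\hat g_i,w_i-u\rangle$.

This variant stores $O(Nd)$ numbers and does not refer to a norm.

**Theorem 10.** *For each choice of norm, this variant satisfies both inequalities of Theorem 6, with $m_0$ in place of $m$ in the definition of $\kappa$.*

*Proof.* Fix $u\in W$. We first show that
$$\min_i\langle\hat g_i,w_i-u\rangle\le3G\tau D\le\gamma\Omega.$$
This is clear if some $\hat g_i=0$. Otherwise each cut keeps at most a fraction $1-1/e$ of the volume [22], so $\operatorname{vol}C_{N+1}<\tau^d\operatorname{vol}W$. Some point of $u+\tau(W-u)$ is therefore cut off, which gives the claim. By the minimax theorem,
$$\mathbb E_{\nu'}\langle\hat g_i,w_i-u\rangle\le\gamma\Omega\quad\text{for all }u\in W.\tag{17}$$

In place of Lemma 3(b), apply Lemma 9 to the linear functions given by each group of $m_0$ gradients. The total number of applications is still at most $(3T)^2$. In the notation of Lemma 4, with $w=w_i$, this gives
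$$\langle\hat g_i,w_i-u\rangle\ge\mathbb EX-\gamma\mathbb E|X|-\theta\|w_i-u\|.$$

Suppose the input anchor is $\epsilon$-good with $\epsilon\ge2\Omega$. By Lemma 4 and (10), the right side is at least $q-232\gamma M$. Together with (17) and $\Omega\le M$, this yields
$$\mathbb E_{\nu'}[q-240\gamma M]\le0\quad\text{for every }u\in W.$$

By (13), $\mathbb E_{\nu'}p\le3\Delta(u)+\epsilon$, so $\nu'$ is $\epsilon/2$-good. At the minimizer $u$ of the tilted objective we have $\Delta(u)\le\epsilon/6$. There $\mathbb E_{\nu'}M\le4\epsilon$, and so $\mathbb E_{\nu'}q\le960\gamma\epsilon$.

Both conclusions of Lemma 5 thus hold, and the proof of Theorem 6 applies unchanged. ∎

## Appendix C: Lower Bounds

The following arguments are of a standard kind. We include them to show that both terms of Corollary 7 are needed. They apply even to algorithms that see each loss in full.

**Proposition 11.**

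*(i) For every $W$, every bounded symmetric $\mathcal G$ and every algorithm, some distribution of linear losses with gradients in $\mathcal G$ gives $\mathbb E\Delta(\hat w)\ge\mathfrak R_T(W,\mathcal G)/(10T)$.*

*(ii) Let $T\ge\max(d,2)$ and $W=[0,1]^d$, with the $\ell_\infty$ norm. For every algorithm, some instance with $G=D=1$ and $\mathcal N_T=0$ gives $\mathbb E\Delta(\hat w)\ge d/(8T)$.*

*Proof.* (i) Write $\mathfrak R=\mathfrak R_T(W,\mathcal G)$ and $\psi(z)=\sup_{w\in W}\langle z,w\rangle$. Choose $x_1,\dots,x_T\in\mathcal G$ with $\mathbb E\psi(\sum_i\sigma_ix_i)\ge0.95\,\mathfrak R$, and draw hidden uniform signs $\sigma_i$. A sample is the loss $-s\langle x_i,\cdot\rangle$, where $i$ is uniform and $s$ is a sign with mean $\sigma_i/5$. We may reveal $(i,s)$ to the algorithm.

Let $Z_i$ be the sum of the signs observed with index $i$, and let $\tau=\operatorname{artanh}(1/5)$. The posterior mean of $\sigma_i$ is $\tanh(\tau Z_i)$. So the excess risk, averaged over $\sigma$, is at least
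$$\frac1{5T}\Big(0.95\,\mathfrak R-\mathbb E\psi\Big(\sum_i\tanh(\tau Z_i)x_i\Big)\Big).$$
The law of $(Z_i)$ is invariant under coordinate sign changes. By the contraction principle [23], the last expectation is at most $\tau\,\mathbb E\psi(\sum_iZ_ix_i)$.

Given $\sigma$, the vector $\sum_iZ_ix_i$ is a sum of $T$ independent elements of $\mathcal G$, and its mean is $\frac15\sum_i\sigma_ix_i$. Symmetrization gives $\mathbb E\psi(\sum_iZ_ix_i)\le2.2\,\mathfrak R$. Since $2.2\tau<0.45$, the claim follows.

(ii) Draw $z$ uniformly from $\{0,1\}^d$. For each $i$, let the loss be $|w_i-z_i|$ with probability $1/T$. With the remaining probability let it be zero. Then $\Delta(w)=\|w-z\|_1/T$, and we may take $\xi=0$.

Each coordinate goes unobserved with probability $(1-1/T)^T\ge1/4$. In that case its expected error is $1/2$. Summing over the coordinates gives $d/(8T)$. ∎
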